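# A sharp Sobolev threshold for the ODE method in stochastic recursive algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the drift of a stochastic recursive algorithm is discontinuous, the limiting ordinary differential equation (ODE) is customarily replaced by a differential inclusion (DI). We determine how much Sobolev regularity makes this unnecessary. We consider a Robbins and Monro (RM)-type algorithm in $R^r$ which is projected onto a convex body or has bounded iterates. The drift is locally bounded, the gains are nonincreasing and square summable, and the noise is a martingale difference with bounded variance and bounded density. If the drift is the precise representative of a $W^{1,p}$ function with $p>r-1$, then every limit path solves the (projected) ODE up to a slowing of time, although the drift may be discontinuous everywhere. For $r\ge3$ the exponent is sharp: for suitable drifts in $W^{1,r-1}$, with probability arbitrarily close to one, every 1-Lipschitz curve in the constraint set is a limit path. For the unprojected algorithm with $p>r-1$ and gains such as $1/n$, we also obtain Lyapunov and invariance theorems. In dimension one, with Gaussian noise, the algorithm converges for every bounded Borel drift.

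## 1 Introduction

Many estimators in adaptive control and optimization are updated by a recursion

$$\theta_{n+1}=\theta_n+a_n\big(h(\theta_n)+\xi_{n+1}\big),\tag{1}$$

where $\theta_n\in R^r$, $h$ is the mean drift, $\xi_{n+1}$ is the noise and $a_n>0$ is the gain. For continuous $h$, the ODE method [3], [4] shows that the limit paths of (1) solve

$$\dot\theta(t)=h(\theta(t)).\tag{2}$$

For discontinuous $h$, Choo and Arapostathis [2] replaced (2) by

$$\dot\theta(t)\in H(\theta(t)),\qquad H(\theta)=\bigcap_{\varepsilon>0}\operatorname{co}h(B(\theta,\varepsilon)),\tag{3}$$

and Choo [1] carried this approach to projected algorithms. Here co is the closed convex hull and $B(\theta,\varepsilon)$ is the closed ball. The DI method is now standard [5]-[8]. When the noise has a density, Borkar and Shah [9] showed that null sets may be removed in (3), which gives Filippov's inclusion. See [10] for small-noise diffusions.

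In both inclusions, a value taken by $h$ on a tiny ball counts fully. If such balls are dense, the inclusion leaves the velocity undetermined at every point. We ask whether the algorithm really has this freedom. Under the assumptions (A1)-(A3) of Section 2, the answer depends on the *length* of the exceptional set.

- For every Borel drift, sets of small length can be removed in (3), apart from a slowing of time (Theorem 1).
- Hence (2) holds, up to a slowing of time, if $h$ is continuous outside sets of arbitrarily small length. This covers all Borel drifts when $r=1$, and suitable representatives of all $W^{1,p}$ drifts when $p>r-1$ or $(r,p)=(2,1)$ (Theorem 2).
- If $r\ge3$ and $p=r-1$, the ODE method can fail completely. With probability as close to one as we wish, every curve of speed at most one in the constraint set is then a limit path (Theorem 3).

The closest earlier result known to us is that of Fjordholm, Musch and Pilipenko [11]. For scalar diffusions with bounded drift satisfying sign conditions, they showed that vanishing noise selects classical solutions among those of Filippov. Euler-type schemes for Sobolev fields are studied in [12], [13], with a bound on the divergence, on finite time intervals and in the mean over initial points. We assume nothing about the divergence or the initial point.

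Several devices are borrowed. Lipschitz functions that are flat on a small set come from differentiability theory [16], and smoothing with a shrinking radius comes from nonsmooth optimization [17]. The covering and capacity arguments for Sobolev functions are classical [18].

Section 2 derives the sharper inclusion and Section 3 establishes the threshold. Section 4 treats limit points (Theorems 4 and 5).

## 2 A RM-type algorithm with Borel drift

Let $G$ be a compact convex set with nonempty interior $G^\circ$. Write $\pi_G$ for the nearest point projection and $N_G(\theta)$ for the cone of outward normals. The projected version of (1) is

$$\theta_{n+1}=\pi_G\big(\theta_n+a_n(h(\theta_n)+\xi_{n+1})\big),\qquad\theta_0\in G.\tag{4}$$

We use the following assumptions throughout.

**(A1)** $a_n>0$ is nonincreasing, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

**(A2)** $h$ is a locally bounded Borel function.

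**(A3)** $\theta_0$ and $\{\xi_n\}$ are adapted to a filtration $\{\mathcal F_n\}$. Given $\mathcal F_n$, the vector $\xi_{n+1}$ has mean zero, second moment at most $\sigma^2$, and a density bounded by $D$.

We regard (1) as the case $G=R^r$, and then all conclusions refer to the event that $\{\theta_n\}$ is bounded. On $\{\sup|\theta_n|<k\}$ the algorithm (1) coincides with (4) for $G=B(0,k)$ and the same noise. It therefore suffices to prove Theorems 1, 2 and 5 for compact $G$. We put $M=\sup_G|h|$, and in (3) we use only points of $G$.

Let $t_n=\sum_{i<n}a_i$. Let $\theta^0(\cdot)$ interpolate the points $(t_n,\theta_n)$ linearly and be constant for $t<0$, and put $\theta^n(t)=\theta^0(t+t_n)$. A *limit path* is a locally uniform limit on $(-\infty,\infty)$ of a subsequence of $\{\theta^n(\cdot)\}$.

By (A1), martingale differences with bounded second moments, weighted by the gains, form an a.s. convergent series. We write $\varepsilon_n$ for the general term of any a.s. convergent series.

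**Lemma 1:** Almost surely, $\{\theta^n(\cdot)\}$ is relatively compact and every limit path is $M$-Lipschitz.

**Proof:** For $z\in G$ and $\delta>0$ let $\varphi(y)=(|y-z|^2+\delta^2)^{1/2}$. Then $\varphi\circ\pi_G\le\varphi$, $|\nabla\varphi|\le1$, and the Hessian of $\varphi$ is bounded. Hence $\varphi(\theta_{n+1})\le\varphi(\theta_n)+Ma_n+\varepsilon_n$. Taking $z$ from a finite $\delta$-net of $G$, we get
$$|\theta_m-\theta_n|\le M(t_m-t_n)+3\delta+o(1)$$
as $n\to\infty$, uniformly in $m\ge n$. Let $\delta\to0$ and apply the Arzelà-Ascoli theorem. Q.E.D.

For $A\subset R^r$ define
$$\operatorname{len}A=\inf\Big\{\sum_i\rho_i:\ A\subset\bigcup_iB(z_i,\rho_i)\Big\}.$$
We need two covering facts. First, if $\mu$ is a finite measure and $\eta>0$, Vitali's covering lemma gives

$$\operatorname{len}W(\mu,\eta)\le5\mu(R^r)/\eta,\qquad W(\mu,\eta):=\{y:\mu(B(y,R))>\eta R\text{ for some }R>0\}.\tag{5}$$

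Second, if $\mu=\sum\rho_i\delta_{z_i}$, $\eta\le1/2$ and $y\notin W(\mu,\eta)$, then

$$\sum\{\rho_i:\ B(z_i,\rho_i)\cap B(y,R)\ne\emptyset\}\le2\eta R\quad\text{for all }R>0.\tag{6}$$

Indeed, each such ball has $\rho_i\le\mu(B(y,R+\rho_i))\le\eta(R+\rho_i)$. Thus $\rho_i\le R$ and $z_i\in B(y,2R)$.

For $E\subset G$, let $\kappa(E)$ be the infimum of $\operatorname{len}(E\setminus N)$ over Lebesgue null sets $N\subset G^\circ$. Call $E$ *thin at* $x$ if $\kappa(E\cap B(x,\rho))=o(\rho)$ as $\rho\to0$. Define

$$H_1(x)=\bigcap_{E\text{ thin at }x}\operatorname{co}h(G\setminus E).\tag{7}$$

Finite unions of thin sets are thin, and a comparison of volumes shows that $G$ is not thin. So $H_1(x)$ is nonempty, compact and convex. It is contained in $H(x)$, and in Filippov's set when $x\in G^\circ$. By compactness,

$$c>\max_{w\in H_1(x)}e\cdot w\quad\text{implies that}\quad\{y\in G:e\cdot h(y)>c\}\text{ is thin at }x.\tag{8}$$

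The next lemma says that the algorithm seldom lands in a short set, except deep inside another short set.

**Lemma 2:** Let $E\subset G$ be a Borel set with $\kappa(E)<\delta$, and let $L\ge2$. There is an open set $W$ with $\operatorname{len}W\le6\delta L^{r+1}$ such that the events
$$A_n=\{\theta_n\in E,\ \operatorname{dist}(\theta_n,R^r\setminus W)\le La_{n-1}\}$$
satisfy $P(A_n\mid\mathcal F_{n-1})\le C/L$ for all large $n$. Here $C$ depends only on $r,M,\sigma,D$.

**Proof:** Cover $E$, up to a null subset of $G^\circ$, by $U=\bigcup B(z_i,\rho_i)$ with $\sum\rho_i<\delta$. By (A3), $\theta_n$ a.s. avoids the null set for $n\ge1$. Put $\mu=\sum\rho_i\delta_{z_i}$ and $\eta=L^{-r-1}$.

The local Steiner formula [19, Section 4.2] provides finite measures $C_0,\dots,C_{r-1}$ on $\partial G$ such that, for Borel sets $A$ and $R>0$,
$$\operatorname{vol}\{Y:0<\operatorname{dist}(Y,G)\le R,\ \pi_G(Y)\in A\}=\sum_{j=0}^{r-1}R^{r-j}C_j(A).$$
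Taking $A=B(z,\rho)$ and $R=\rho$ gives $C_j(B(z,\rho))\le C\rho^j$.

By (5), there is an open set $W$ with $\operatorname{len}W\le6\delta/\eta$ which contains $W(\mu,\eta)$ and the countably many atoms of $C_0$. By compactness there is $R_0>0$ such that $C_0(B(y,R_0))\le\eta$ for all $y\notin W$. For such $y$ and $R\le R_0$, the Steiner formula and (6) yield

$$\operatorname{vol}\{Y:\operatorname{dist}(Y,G)\le R,\ \pi_G(Y)\in U\cap B(y,R)\}\le C\eta R^r.\tag{9}$$

Condition on $\mathcal F_{n-1}$ and write $a=a_{n-1}$. The point $Y=\theta_{n-1}+a(h(\theta_{n-1})+\xi_n)$ has density at most $Da^{-r}$. The probability that $|Y-\theta_{n-1}|>La$ is at most $(M^2+\sigma^2)/L^2$. Let $y$ be a point outside $W$ nearest to $\theta_{n-1}$. If $A_n$ occurs and $|Y-\theta_{n-1}|\le La$, then $|y-\theta_{n-1}|\le2La$. Hence $Y$ lies a.s. in the set (9) with $R=3La$. For large $n$ this has probability at most $C\eta L^r=C/L$. Q.E.D.

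**Lemma 3:** Let $Q$ be an open ball. Let $e$ be a unit vector with $e\cdot\nu\ge0$ for all $y\in G\cap Q$ and $\nu\in N_G(y)$. For $c\in R$ put $E=\{y\in G\cap Q:e\cdot h(y)>c\}$. Then a.s., whenever a limit path stays in $Q$ on $[t,t']$,

$$e\cdot(\theta(t')-\theta(t))\le(c^++C/L)(t'-t)+CL^{r+1}\kappa(E)\tag{10}$$

for every integer $L\ge2$, where $c^+=\max(c,0)$.

Suppose also that a unit vector $e_0$ and a number $c_0>0$ satisfy $e_0\cdot h(y)\ge c_0$ and $e_0\cdot\nu\le0$ for the same $y$ and $\nu$. Then $c^+$ may be replaced by $c$. The constant $C$ depends only on $r,M,\sigma,D,c,c_0$.

**Proof:** Take a rational $\delta>\kappa(E)$ and the set $W$ of Lemma 2. The open set $J=\{e\cdot y:y\in W\}$ has measure $|J|\le12\delta L^{r+1}$. Define
$$\Psi(u)=\int_0^u1_{R\setminus J}(v)\,dv,\qquad\Psi_\rho(u)=\frac1{2\rho}\int_{u-\rho}^{u+\rho}\Psi(v)\,dv.$$
Then $0\le\Psi'_\rho\le1$, the function $\Psi'_\rho$ is $1/\rho$-Lipschitz, and $|\Psi_\rho-\Psi_{\rho'}|\le|\rho-\rho'|$.

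Put $\rho_n=La_{n-1}$ and $p_n=\Psi'_{\rho_n}(e\cdot\theta_n)$. If $p_n>0$, some hyperplane $\{e\cdot y=u\}$ with $u\notin J$ passes within $\rho_n$ of $\theta_n$, and this hyperplane misses $W$. Therefore

$$\{\theta_n\in E,\ p_n>0\}\subset A_n.\tag{11}$$

Suppose that $\theta_n,\theta_{n+1}\in Q$. The projection subtracts an element of $N_G(\theta_{n+1})$, so $e\cdot\theta_{n+1}\le e\cdot\theta_n+a_nX$, where $X=e\cdot(h(\theta_n)+\xi_{n+1})$. The quotient
$$\big[\Psi_{\rho_n}(e\cdot\theta_n+a_nX)-\Psi_{\rho_n}(e\cdot\theta_n)\big]/a_n$$
is at most $|X|$ in absolute value. By Taylor's formula, its conditional mean differs from $p_n\,e\cdot h(\theta_n)$ by at most $(M^2+\sigma^2)/L$. By (11), $p_n\,e\cdot h(\theta_n)\le c^++M1_{A_n}$. Since $\sum(\rho_n-\rho_{n+1})<\infty$, Lemma 2 gives
$$\Psi_{\rho_{n+1}}(e\cdot\theta_{n+1})-\Psi_{\rho_n}(e\cdot\theta_n)\le a_n(c^++C/L)+\varepsilon_n.$$
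Sum over the indices corresponding to $[t,t']$ and pass to the limit path. Increments of $\Psi$ differ from those of the identity by at most $|J|$. Letting $\delta\downarrow\kappa(E)$ gives (10).

For the second assertion, define $J$, $\Psi$ and $p_n$ with $e_0$ in place of $e$. The functions $\tilde\Psi_\rho(u)=u-\Psi_\rho(u)$ are nondecreasing and have oscillation at most $|J|$. The same computation gives
$$\tilde\Psi_{\rho_{n+1}}(e_0\cdot\theta_{n+1})-\tilde\Psi_{\rho_n}(e_0\cdot\theta_n)\ge a_n\big((1-p_n)c_0-C/L\big)+\varepsilon_n.$$
By (11), $1_E(\theta_n)\le1_{A_n}+1-p_n$. Summing over the same indices, we obtain
$$\limsup\sum a_n1_E(\theta_n)\le C(t'-t)/L+C|J|.$$
It remains to sum the inequality $e\cdot(\theta_{n+1}-\theta_n)\le a_n\big(c+(M+|c|)1_E(\theta_n)\big)+\varepsilon_n$. Q.E.D.

**Theorem 1:** Assume (A1)-(A3). Almost surely, every limit path of (1) or (4) satisfies, for a.e. $t$,

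$$\dot\theta(t)\in\lambda(t)H_1(\theta(t))-N_G(\theta(t))\quad\text{for some }\lambda(t)\in[0,1].\tag{12}$$

We can take $\lambda(t)=1$ whenever $0\notin H(\theta(t))-N_G(\theta(t))$.

**Proof:** Fix a sample point where Lemma 1 holds, and where Lemma 3 holds for all rational $Q,c,c_0$ and all $e,e_0$ in a countable dense set of unit vectors. Let $x=\theta(t)$, and let $w=\dot\theta(t)$ exist.

Put $K=\operatorname{co}(\{0\}\cup H_1(x))$ and suppose that $w\notin K-N_G(x)$. Separation gives $e$ with $e\cdot w>\max_{u\in K}e\cdot u$ and $e\cdot\nu\ge0$ on $N_G(x)$. Add to $e$ a small positive multiple of $x-x_0$, where $x_0\in G^\circ$. Then $e\cdot\nu>0$ for all nonzero $\nu\in N_G(x)$. Both conditions on $e$ are now open, so we may take $e$ in the countable set. Since $N_G$ has a closed graph, $e\cdot\nu\ge0$ for all normals at points near $x$.

Choose a rational $c>\max_{u\in H_1(x)}e\cdot u$ with $c^+<e\cdot w$. On $[t,t+\tau]$ the path lies in a rational ball $Q\subset B(x,(M+1)\tau)$. By (8), the set $E$ of Lemma 3 has $\kappa(E)=o(\tau)$. Divide (10) by $\tau$, let $\tau\to0$, and then let $L\to\infty$. We get $e\cdot w\le c^+$, a contradiction.

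If $0\notin H(x)-N_G(x)$, the same separation and perturbation provide $e_0$ and $c_0$ satisfying the second hypothesis of Lemma 3 near $x$. The argument then applies with $K=H_1(x)$ and with $c$ in place of $c^+$. Q.E.D.

Theorem 1 contains the usual projected inclusion $\dot\theta\in H(\theta)-N_G(\theta)$ of [5], [7]. The factor $\lambda$ allows for time lost in small traps, which are not visible in $H_1$.

## 3 The ODE limit and its threshold

We say that $h$ is *continuous in length* if, for every $\delta>0$, there is a set $U$ with $\operatorname{len}U<\delta$ such that the restriction of $h$ to $G\setminus U$ is continuous. The *precise representative* $h^*(y)$ is the limit of the averages of $h$ over $B(y,R)$ as $R\to0$, and is zero where the limit does not exist. As in [1], [4], $\hat\pi(h(\theta))$ is the projection of $h(\theta)$ onto the tangent cone of $G$ at $\theta$. It equals $h(\theta)$ in $G^\circ$.

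**Theorem 2:** Assume (A1)-(A3), and let $h$ be continuous in length. Almost surely, every limit path satisfies

$$\dot\theta(t)=\lambda(t)\,\hat\pi(h(\theta(t))),\qquad0\le\lambda(t)\le1,\tag{13}$$

for a.e. $t$, with $\lambda(t)=1$ whenever $0\notin H(\theta(t))-N_G(\theta(t))$. The following locally bounded functions are continuous in length:

(a) every Borel function, if $r=1$;

(b) the precise representative of every element of $W^{1,p}_{loc}$, if $r\ge2$ and $p>r-1$;

(c) a suitable representative of every element of $W^{1,1}_{loc}$, if $r=2$.

**Proof:** Let $h$ be continuous relative to the complement of $U=\bigcup B(z_i,\rho_i)$, where $\sum\rho_i<\delta$. Put $\mu_m=\sum_{i>m}\rho_i\delta_{z_i}$ and let $\eta\le1/2$. If $x\notin U\cup W(\mu_m,\eta)$, then small balls about $x$ miss the first $m$ balls, and (6) gives
$$\limsup_{R\to0}\operatorname{len}(U\cap B(x,R))/R\le2\eta.$$
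By (5), $\operatorname{len}W(\mu_m,\eta)\to0$ as $m\to\infty$. So $U\cap G$ is thin at all points of $G\setminus U$ outside a set of zero length, and $H_1(x)=\{h(x)\}$ at those points. Since $\delta$ is arbitrary, $H_1=\{h\}$ outside a set $Z$ with $\operatorname{len}Z=0$.

The coordinate projections of $Z$ are null, so $\dot\theta(t)=0$ for a.e. $t$ with $\theta(t)\in Z$. At these times we take $\lambda=0$. Theorem 1 shows that $0\in H-N_G$ there. At a.e. other time, (12) gives $\lambda h(\theta)=\dot\theta+\nu$ with $\nu\in N_G(\theta)$. Both $\dot\theta$ and $-\dot\theta$ are tangent to $G$, so $\dot\theta\cdot\nu=0$. Thus $\dot\theta$ is the projection of $\lambda h(\theta)$ onto the tangent cone, which is (13).

Assertion (a) is Lusin's theorem. For (b) and (c) we may assume that $h$ has compact support and $p<\infty$.

For (b), let $\mu=|\nabla h|^pdy$ and $\beta=1-(r-1)/p>0$. Suppose that $\mu(B(y,R))\le AR$ for all $R\le R_1$. By Poincaré's inequality, the mean oscillation of $h$ on $B(y,R)$ is at most $CA^{1/p}R^\beta$. Summing over dyadic radii gives

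$$R^{-r}\int_{B(y,R)}|h-h^*(y)|\le CA^{1/p}R^\beta,\qquad R\le R_1.\tag{14}$$

Comparing overlapping balls, we see that $h^*$ is Hölder continuous outside $W(\mu,A)$. By (5), the length of this set tends to zero as $A\to\infty$.

For (c), let $u\in C_c^\infty(R^2)$. By Sard's theorem and the coarea formula, some level set of $|u|$ between $\varepsilon/2$ and $\varepsilon$ consists of closed curves of total length at most $2\|\nabla u\|_1/\varepsilon$. These curves enclose $\{|u|>\varepsilon\}$, so
$$\operatorname{len}\{|u|>\varepsilon\}\le2\|\nabla u\|_1/\varepsilon.$$
Choose mollifications $h_k\to h$ with $\|\nabla(h_{k+1}-h_k)\|_1\le4^{-k}$. Apply the estimate to the components of $h_{k+1}-h_k$ with $\varepsilon=2^{-k}$. Then $h_k$ converges uniformly outside sets of arbitrarily small length, and the limit is the required representative. Q.E.D.

Changing $h$ on a null subset of $G^\circ$ does not change $H_1$. So (1) may be run with any locally bounded Borel representative, and (13) holds with the one in the theorem.

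For an example, let $r\ge2$ and $r-1<p<r$. Let $K$ be a ball centered at zero and let $\{(x_i,w_i)\}$ be dense in $R^r\times K$. Put $u_0=0$ and $u_i=(1-\psi_i)u_{i-1}+\psi_iw_i$, where $\psi_i$ is a bump function equal to one near $x_i$. If the radii of the bumps decrease fast enough, $u_i$ converges in $W^{1,p}$ to a function $u$ which equals $w_i$ on a set of positive measure near $x_i$. Take $h=g+u^*$ with $g$ continuous. Both (3) and Filippov's inclusion then read $\dot\theta\in g(\theta)+K$ throughout $G^\circ$. Theorem 2 gives $\dot\theta=h(\theta)$ at the interior points where $g(\theta)\notin K$.

Next we show that the exponent in (b) is sharp for $r\ge3$.

**Theorem 3:** Let $r\ge3$, let $G$ be compact, and let $\theta_0\in G$ be nonrandom. Fix gains and a noise sequence satisfying (A1) and (A3), for instance $a_n=1/(n+1)$ and independent standard Gaussian $\xi_n$. For every $\varepsilon>0$ there is a Borel drift $h\in W^{1,r-1}_{loc}$ with $|h|\le1$ such that, with probability at least $1-\varepsilon$, the limit paths of (4) are exactly the 1-Lipschitz maps from $R$ to $G$.

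**Proof:** Choose 1-Lipschitz maps $\psi_k:R\to G$ such that every other one is a locally uniform limit of a subsequence. We construct Lipschitz fields $g_k$ with $|g_k|\le1$, points $x_k\in G^\circ\setminus\{\theta_0\}$, increasing integers $N_k$ and decreasing events $\Omega_k$ with the following properties. Near $x_k$ we have $g_k(y)=x_k-y$. On $\Omega_k$, the algorithm with drift $g_k$ converges to $x_k$ and, if $k\ge1$, satisfies

$$\sup_{|t|\le k}|\theta^n(t)-\psi_k(t)|\le2/k\quad\text{for some }n\ge N_k.\tag{15}$$

Start with $g_0(y)=(x_0-y)/\max(1,|x_0-y|)$. The Robbins-Siegmund lemma [20], applied to $|\theta_n-x_0|^2$, lets us take $P(\Omega_0)=1$. At stage $k$ we will discard three events, each of probability at most $\varepsilon2^{-k}/3$.

*The new field.* Use coordinates $(s,z)\in R\times R^{r-1}$ centered at $x_{k-1}$. Choose $d>0$ such that $B(0,4d)\subset G^\circ\setminus\{\theta_0\}$ and $g_{k-1}(y)=-y$ on this ball.

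Since $r\ge3$, general position lets us approximate $\psi_k$ on $[-k,k]$ by a smooth regular injective curve of speed less than one, and join that curve to the $s$-axis. We obtain a compact smooth embedded arc $\Gamma(s)$ in $G^\circ\setminus\{\theta_0\}$, parametrized by arc length, an interior parameter $\ell>3d$, and a Lipschitz function $b_0$ with $|b_0|<1$, such that:

- $\Gamma(s)=(s,0)$ for $|s|\le3d$, and $\Gamma$ is straight near $s=\ell$;
- $b_0=0$ for $s\le d$, $b_0>0$ on $(d,\ell)$, and $b_0(s)=\ell-s$ near $\ell$;
- if $\dot s=b_0(s)$ and $s(0)=2d$, then some piece of the motion $\Gamma(s(t))$, $t>0$, is within $1/k$ of $\psi_k|_{[-k,k]}$ after a shift of time.

For $0<\eta<b_0(2d)$, let $b=\max(b_0,\eta)$ for $s\le2d$ and $b=b_0$ otherwise. Choose $d'<d$ with $d'+\sup|b_0|\le1$, so small that the nearest point $\Gamma(s(y))$ is unique and Lipschitz in $y$ within distance $2d'$ of $\Gamma$. For $R<d'$ define
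$$f(y)=b(s(y))\,\Gamma'(s(y))+\Gamma(s(y))-y,\qquad\chi(y)=\min\Big(1,\frac{\log^+(R/\operatorname{dist}(y,\Gamma))}{\log(1/R)}\Big),$$
$$g_k=(1-\chi)g_{k-1}+\chi f,\qquad x_k=\Gamma(\ell).$$
Then $|g_k|\le1$, and $g_k(y)=x_k-y$ on a ball about $x_k$ which does not depend on $\eta$. The $\rho$-neighborhood of $\Gamma$ has volume $O(\rho^{r-1})$, so
$$\int|\nabla\chi|^{r-1}\le C(\log(1/R))^{2-r}.$$
Since $r\ge3$, it follows that $\|g_k-g_{k-1}\|_{W^{1,r-1}}\to0$ as $R\to0$, uniformly in $\eta$.

*Choice of $N_k$ and $R$.* Put $\delta=d'/10$ and $\zeta_n=\sum_{i\ge n}a_i\xi_{i+1}$, which tends to zero a.s. Take $N=N_k$ large and discard a first event from $\Omega_{k-1}$. We may then assume that
$$a_N\le\delta,\qquad\sup_{n\ge N}|\zeta_n|\le\delta,\qquad|\theta_N|\le\delta$$
for the algorithm with drift $g_{k-1}$. We may also assume that the passage (15) of stage $k-1$ has ended before step $N$.

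By (A3), these iterates a.s. avoid $\Gamma$. Take $R$ small and discard a second event, so that $\theta_0,\dots,\theta_{N-1}$ avoid the tube $T_k=\{\chi>0\}$. We also require that $\operatorname{vol}T_k\le2^{-k}$ and $\|g_k-g_{k-1}\|_{W^{1,r-1}}\le2^{-k}$. For every $\eta$, the algorithms with drifts $g_{k-1}$ and $g_k$ now agree up to step $N$.

*Choice of $\eta$.* Fix one of the remaining sample points and use the drift $g_k$. Let $\tau$ be the first index after $N$ at which $\theta_n=(s_n,z_n)$ is outside the box $\{|s|\le2d,\ |z|\le d'\}$. Before $\tau$ the projection is inactive, and $(\hat s_n,\hat z_n)=\theta_n+\zeta_n$ satisfies
$$\hat s_{n+1}=\hat s_n+a_n\big[(1-\chi(\theta_n))(-s_n)+\chi(\theta_n)b(s_n)\big],\qquad\hat z_{n+1}=(1-a_n)\hat z_n+a_n\zeta_n^z.$$
The second recursion does not involve $\eta$. Its solution is bounded by $2\delta$ and tends to zero.

In the first recursion the bracket is nonnegative when $s_n\le0$, and at most $\eta$ when $0\le s_n\le d$. Hence $\hat s_n\ge-2\delta$, and $\hat s_n\le2\delta+\eta(t_n-t_N)$ until $s_n$ exceeds $d$. When $|z_n|\le R^2$ we have $\chi=1$, and the bracket is at least $\eta$. So $\tau$ is finite, the exit is through $s=2d$, and $t_\tau-t_N\ge(d-3\delta)/\eta$. Consequently $\tau\to\infty$ and $\theta_\tau\to\Gamma(2d)$ as $\eta\to0$.

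The Lipschitz constant of $g_k$ is bounded uniformly in $\eta$. Its trajectory from $\Gamma(2d)$ is $\Gamma(s(t))$, which tends to $x_k$. Apply Gronwall's inequality to $\theta_n+\zeta_n$. As $\eta\to0$, the iterates after $\tau$ follow this trajectory uniformly on any fixed time interval. For small $\eta$ they therefore satisfy (15) and arrive as close to $x_k$ as we wish. The drift there is $x_k-y$, and the linear recursion used for $\hat z_n$ shows that $\theta_n\to x_k$. Fix a small $\eta$ and discard a third event. What remains is $\Omega_k$.

*The limit.* Let $h=\lim g_k$ at points lying in finitely many tubes, and $h=0$ on the remaining null set. Then $h\in W^{1,r-1}_{loc}$ and $|h|\le1$. On $\bigcap\Omega_k$, the first $N_k$ iterates for $g_{k-1}$ avoid every $T_j$ with $j\ge k$. So the algorithms for $h$ and $g_{k-1}$ agree up to step $N_k$. Hence the algorithm for $h$ satisfies (15) for every $k$, and every 1-Lipschitz map is a limit path. The converse is Lemma 1. Q.E.D.

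For this drift, every chord of $G$ is traversed at unit speed by a limit path. By Fubini's theorem, (13) fails for every representative of $h$. Theorem 1 and the upper semicontinuity of $H$ show that $H(\theta)$ is the unit ball everywhere. So every solution of the projected inclusion is a limit path, and the DI method is exact in this case.

## 4 Limit points

Equation (13) admits constant solutions, so limit points need a separate argument. First we consider the unprojected algorithm with Sobolev drift. Let $\mathcal L$ be the set of its limit points. A vector $w\ne0$ is *tangent* to $\mathcal L$ at $x$ if $(y_j-x)/|y_j-x|\to w/|w|$ for some sequence $y_j\to x$ in $\mathcal L$.

**Theorem 4:** Consider (1) under (A1)-(A3), with $r\ge2$ and $h\in W^{1,p}_{loc}$, $r-1<p<\infty$. Put $\beta=1-(r-1)/p$ and $\gamma=\beta/(r+1+\beta)$, and assume $\sum a_n^{1+\gamma}<\infty$. The following hold a.s. on the event that $\{\theta_n\}$ is bounded.

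(a) For any given locally Lipschitz $V$ with $\nabla V\cdot h\le0$ a.e., the sequence $V(\theta_n)$ converges.

(b) Either $\theta_n$ converges, or $h^*(x)$ is zero or tangent to $\mathcal L$ at every $x\in\mathcal L\setminus Z$. Here $Z$ depends only on $h$, and $\operatorname{len}Z=0$.

**Proof:** We work on $\{\sup|\theta_n|<k\}$ and multiply $h$ by a smooth cutoff equal to one on $B(0,k+2)$. Thus $h$ is bounded and $\mu=|\nabla h|^pdy$ is finite.

Let $Q$ be an open ball. Let $F\subset Q$ be a Borel set at whose points (14) holds with fixed $A$ and $R_1$. Let $U$ be a Lipschitz function with $\nabla U\cdot h\le0$ a.e. on $F$. We claim that a.s.

$$\limsup\,[U(\theta_{n'})-U(\theta_n)]\le2\operatorname{Lip}(U)\operatorname{len}(Q\setminus F),\tag{16}$$

where $n'>n\to\infty$ and $\theta_n,\dots,\theta_{n'}$ stay in a fixed compact subset of $Q$.

Take an open set $J\supset U(Q\setminus F)$ whose measure exceeds the right side of (16) by at most an arbitrarily small amount. Put $\Phi=\Psi\circ U$, where $\Psi'=1_{R\setminus J}$. By the chain rule, $\nabla\Phi=0$ a.e. on $Q\setminus F$ and $\nabla\Phi\cdot h\le0$ a.e. on $Q$. Let $\Phi_\rho$ be a standard mollification of radius $\rho$. If $B(x,\rho)\subset Q$, then
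$$\nabla\Phi_\rho(x)\cdot h(x)\le q_\rho(x):=C\rho^{-r}\int_{F\cap B(x,\rho)}|h(x)-h(y)|\,dy.$$
The functions $q_\rho$ are uniformly bounded. By (14) and Fubini's theorem, the integral of $q_\rho$ over any ball of radius $\rho\le R_1$ is at most $C\rho^{r+\beta}$.

Set $\rho_n=a_{n-1}^{1-\gamma}$. Splitting according to whether $|\theta_n-\theta_{n-1}|\le\rho_n$, we get for large $n$
$$E\,q_{\rho_n}(\theta_n)\le Ca_{n-1}^{-r}\rho_n^{r+\beta}+C(a_{n-1}/\rho_n)^2\le Ca_{n-1}^\gamma.$$
If $B(\theta_n,\rho_n)\subset Q$, Taylor's formula bounds $\Phi_{\rho_{n+1}}(\theta_{n+1})-\Phi_{\rho_n}(\theta_n)$ above by
$$a_nq_{\rho_n}(\theta_n)+a_n\nabla\Phi_{\rho_n}(\theta_n)\cdot\xi_{n+1}+Ca_n^2|h(\theta_n)+\xi_{n+1}|^2/\rho_n+C(\rho_n-\rho_{n+1}).$$
The first and third terms have summable expectations. The second is a square summable martingale difference, and the last telescopes. So the bound has the form $\varepsilon_n$. Increments of $U$ and $\Phi$ differ by at most $|J|$, and (16) follows.

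For (a), let $Q$ be the open ball of radius $k+1$ about zero, let $F=Q\setminus W(\mu,A)$, and let $U$ be a Lipschitz extension of $V|_Q$. By (5), the right side of (16) tends to zero as $A\to\infty$. Hence the bounded sequence $V(\theta_n)$ converges.

For (b), let $Z$ be the set of $x$ with $\limsup_{R\to0}\mu(B(x,R))/R>0$. It has zero length [18, Section 2.4.3]. Suppose that $x\in\mathcal L\setminus Z$, $\mathcal L\ne\{x\}$ and $w=h^*(x)\ne0$. Take a rational $\varepsilon\in(0,1)$ and a unit vector $e$, from a fixed countable dense set, with $(1+\varepsilon)e\cdot w>|w|$. For small rational $R$, choose a rational point $x'$ within $R^2$ of $x$, and put
$$Q=B(x',2R)^\circ,\qquad F=\{y\in Q:\mu(B(y,\rho))\le\rho\text{ for all }\rho\le6R\},$$
$$U(y)=|y-x'|-(1+\varepsilon)\,e\cdot y.$$
There are countably many such triples, so (16) holds a.s. for all the admissible ones.

For small $R$ we have $x\in F$, and (14) gives $|h^*-w|\le CR^\beta$ on $F$. Thus $\nabla U\cdot h\le0$ a.e. on $F$. Also $\operatorname{len}(Q\setminus F)\le5\mu(B(x,9R))=o(R)$ by (5).

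The iterates pass infinitely often from arbitrarily near $x$ to the outside of $B(x,R)$, with steps tending to zero. The first exit points accumulate at some $y_R\in\mathcal L$ with $|y_R-x|=R$. By (16), $U(y_R)-U(x)\le o(R)$. Therefore
$$\liminf_{R\to0}e\cdot(y_R-x)/R\ge1/(1+\varepsilon).$$
As $\varepsilon\to0$ we have $e\to w/|w|$, so $w$ is tangent to $\mathcal L$ at $x$. Q.E.D.

In particular, let $h=-\nabla f$, where $f$ is locally Lipschitz and belongs to $W^{2,p}_{loc}$, and keep the other hypotheses of Theorem 4. By (a), $f$ is constant on $\mathcal L$. Every $x\notin Z$ is a Lebesgue point of $\nabla f$, so $f$ is differentiable there with gradient $-h^*(x)$. By (b), either the iterates converge or every limit point outside $Z$ is critical. The descent and Sard conditions used with the DI method [14] are not assumed here.

In dimension one, Gaussian noise makes all regularity unnecessary. For urn processes, convergence is known when the discontinuities are nowhere dense [15]. The test function below imitates the scale function of a diffusion.

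**Theorem 5:** Let $r=1$ and assume (A1)-(A3), with $\xi_{n+1}$ independent of $\mathcal F_n$ and of law $N(0,\sigma^2)$. Then the algorithm (4) converges a.s. The same is true of (1) on the event that it is bounded.

**Proof:** It suffices to show that each compact interval $I\subset G^\circ$ with rational endpoints is a.s. crossed only finitely often. If $h=0$ a.e. on $I$, this follows from (A3) and the convergence of $\sum a_n\xi_{n+1}$.

Otherwise we may assume, by symmetry, that $h\le-2c<0$ on a subset of $I$ of positive measure. Extend $h$ to $R$ as $h\circ\pi_G$ and put $E=\{h>-2c\}$. By the theorems of Lebesgue and Egorov, there is a compact $S\subset I$ with $|S|>0$ such that $|E\cap[x-R,x+R]|=o(R)$ uniformly in $x\in S$.

For $a=2^{-m}$, call the indices with $a/2<a_n\le a$ an *epoch*. By (A1), they are consecutive and there are at most $Ca^{-2}$ of them. Fix an epoch and $x\in S$, and put
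$$b_n=a_n/a,\qquad\hat E=(E-x)/a,\qquad Z_n=(\theta_n+a_nh(\theta_n)-x)/a.$$
Within the epoch, $Z_{n+1}\le\max(Z_n+\Delta,M)$, where
$$\Delta=b_n\xi_{n+1}+b_{n+1}h\big(x+a(Z_n+b_n\xi_{n+1})\big).$$

Condition on $\mathcal F_n$ and write $Z_n=z$. We have $|\Delta|\le M+|\xi_{n+1}|$ and $P(\Delta\le-1)\ge q:=P(\xi_1\le-2M-2)>0$. Call $z$ *good* if $|\hat E\cap[z-K,z+K]|\le1/K$. For a large constant $K$, the mean of $\Delta$ is at most $-c/2$ at every good $z$. Define
$$B=\{u\ge0:|\hat E\cap[u-K-1,u+K+1]|>1/K\}.$$
Let $U(0)=0$, with $U'=-\Lambda$ on $B$ and $U'=\alpha$ elsewhere, where $0<\alpha\le1$ and $\Lambda>0$. Put $\varphi(z)=\int_{-\infty}^ze^{U(u)}du$. Since $U'\le\alpha$,

$$e^{-U(z)}\big(\varphi(z+\Delta)-\varphi(z)\big)\le(e^{\alpha\Delta}-1)/\alpha.\tag{17}$$

Fix $\alpha$ so small that the right side has nonpositive mean at good points. If $z\ge1$ is not good, then $[z-1,z]\subset B$. The left side of (17) is then at most $-\Lambda/2$ on $\{\Delta\le-1\}$, and it is always at most $e^{|\Delta|}$. Fix $\Lambda$ so large that its mean is again nonpositive. For $z<1$ we use $\varphi(u)\le e^{\alpha u}/\alpha$. Altogether
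$$E[\varphi(Z_{n+1})\mid\mathcal F_n]\le\varphi(Z_n)+C,$$
with constants independent of $a$ and $x$.

Let $\ell=a^{-1/2}$. By Fubini's theorem,
$$|B\cap[0,\ell]|\le K(2K+2)\,|\hat E\cap[-K-1,\ell+K+1]|=o(\ell)$$
uniformly in $x\in S$. For small $a$, therefore, $U(\ell)\ge\alpha\ell/2$ and $\varphi(\ell)\ge e^{\alpha\ell/2-\alpha}$. Suppose that $\theta_n\le x$, so that $Z_n\le M$. By the maximal inequality for nonnegative supermartingales, the conditional probability that a later iterate of the epoch exceeds $x+\sqrt a+Ma$ is at most $Ca^{-2}e^{-\alpha\ell/2}$.

Put $\Phi(y)=|S\cap(-\infty,y]|$. At each index $n$ of the epoch, apply this estimate with $x$ the least point of $S\cap[\theta_n,\infty)$. If there is no such point, $\Phi(\theta_n)$ is already maximal. By the Borel-Cantelli lemma, for all large $m$ the sequence $\Phi(\theta_n)$ rises by at most $\sqrt a+Ma$ between any two indices of the epoch. The step leaving the epoch has size at most $a(M+|\xi_{n+1}|)$. Both bounds are a.s. summable in $m$. An upcrossing of $I$ raises $\Phi$ by $|S|$, so there are only finitely many. Q.E.D.

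## 5 Conclusions

Under (A1)-(A3), continuity in length is enough for the limit paths of a RM-type algorithm to solve the projected ODE, up to a slowing of time. For $r\ge3$, this conclusion holds for the precise representatives of all bounded $W^{1,p}$ drifts if and only if $p>r-1$. At $p=r-1$ the algorithm can realize every solution of the differential inclusion with probability arbitrarily close to one, even with independent Gaussian noise. Above the threshold, for bounded unprojected runs with gains such as $1/n$, a Lipschitz Lyapunov function needs to be checked only almost everywhere. We make no claim of uniqueness for the limiting ODE.
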